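# The Exact Range of the Separation Principle for Prescribed-Time High-Gain Consensus Tracking of Uncertain Triangular Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent separation principles for prescribed-time control let the observer and the controller choose their own constant multiples of one common time-varying gain. This paper determines when they may choose the gains themselves. We consider $N$ followers of order $n$ under linear high-gain output feedback. Their time-varying uncertainties and physical couplings obey a triangular linear growth bound of unknown rate. The gains grow faster than $1/(t_f-t)$ and satisfy power-type derivative bounds.

Consensus tracking is achieved at time $t_f$ whenever the spectral radius of an explicit $2N\times2N$ matrix tends to zero. For gains with ordered growth rates, such as power laws, this condition is also necessary: if it fails, a linear time-varying uncertainty makes the tracking error unbounded.

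Without physical coupling, the standard observer and controller can therefore be tuned in complete independence if and only if $n\le3$. For $n\ge4$, the ratio of their blow-up exponents must lie strictly between $(n-3)/(n-1)$ and its reciprocal. Adding $n-3$ states to each module restores independence for uncoupled followers. In the constant-gain problem, no linear time-invariant state feedback or output injection with fewer states does so.

## 1. Introduction

A separation principle makes output-feedback design modular: either the observer or the controller can be retuned without revisiting the other. For nonlinear plants in normal form, Atassi and Khalil (1999) showed that every sufficiently fast high-gain observer recovers the behavior of a globally bounded state feedback. Uncertainty in all the state equations is harder to handle. For plants with a triangular linear growth bound, Qian and Lin (2002) tied both modules to one gain and called their method a nonseparation paradigm.

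The same question arises in prescribed-time control, where the gains diverge at a deadline $t_f$. Holloway and Krstic (2019) obtained a separation principle for linear plants. Ye, Wen and Song (2024) used a joint design for interconnected nonlinear systems and cautioned that separation might fail under mismatched uncertainty. Ye and Song (2025) then gave a separation principle under linear growth of unknown rate. Chen, Ye and Wen (2026), whose work is our starting point, carried it to multi-agent systems (MASs) with event triggering and denial-of-service (DoS) attacks.

In the last two works the gains are $\gamma_c/(t_f-t)$ and $\gamma_o/(t_f-t)$. The constants are independent, but the modules share one time scale. Krishnamurthy, Khorrami and Tzes (2024) allow different blow-up functions in an interconnection and give sufficient small-gain conditions. To our knowledge, the set of gains that can actually be combined has not been determined.

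There are two obstacles. First, the uncertainty closes a loop between the estimation error and the plant state. Bounding the two separately loses cancellations that decide the answer when the time scales differ. Second, necessity requires a destabilizing uncertainty. Converse small-gain theorems such as that of Khammash and Pearson (1991) use perturbations with memory, whereas a growth bound must hold at every instant.

This paper addresses both obstacles. Its contributions, for the uncertainties and gains specified in Section 2, are as follows.

i) A spectral-radius criterion is proved for any order and any physical coupling graph. It is sufficient for all admissible gains, and necessary for ordered ones (Theorem 1).

ii) Three is identified as the critical order for physically uncoupled followers. From order four on, speeding up either standard module alone can allow an arbitrarily small uncertainty to cause finite escape (Theorem 1 and Corollary 1).

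iii) For such followers, modules with $n-3$ extra states obey a separation principle with no joint condition on their gains. For constant gains, this number is minimal among linear time-invariant state feedbacks and output injections (Theorem 2).

iv) The positive results use neither the leader's model nor its full state. They allow event-triggered updates and finitely many DoS attacks that end before $t_f$.

Several tools are borrowed. Lemma 2 is a truncated form of the decoupling transformation of singular perturbation theory (Kokotović, Khalil and O'Reilly, 1986). The weights in Theorem 1 follow network small-gain constructions (Dashkovskiy, Rüffer and Wirth, 2010). Input integrators are a standard device, and filtered high-gain observers are known as a remedy for noise (Astolfi, Zaccarian and Jungers, 2021). The limit in Theorem 2 is the loop transfer recovery of Doyle and Stein (1979), who also observed that a faster observer need not improve margins.

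*Notations:* $\iota_j$ is the coordinate vector with index $j$, $a_+=\max\{a,0\}$, and $\operatorname{spr}$ is the spectral radius. We write $D_\omega=\operatorname{diag}\{\omega^j\}$, where $j$ runs over the indices of the vector acted on. The positive constants $c$ and $c_0$ may change from line to line. Unless stated otherwise, limits are taken as $t\to t_f$, and "eventually" means on some interval $[t_1,t_f)$.

## 2. Preliminaries

### 2.1 Properties of time-varying gains

Let $\alpha(t)=1/(t_f-t)$. A locally bounded signal on $[0,t_f)$ is *flat* if it is $O(\alpha^{-\kappa})$ for every $\kappa$. A positive locally Lipschitz function $\mu$ is *moderate* if $|\dot\mu|\le c\alpha\mu$. Then $\mu$ and $1/\mu$ are $O(\alpha^c)$. Sums, products, powers, maxima and minima of moderate functions are moderate.

**Definition 1.** A smooth gain $\omega:[0,t_f)\to(0,\infty)$ is *admissible* if
$$\omega/\alpha\to\infty,\qquad |\omega^{(l)}|\le \bar c_l\,\omega\alpha^l\quad(l\ge1)\tag{1}$$
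for some constants $\bar c_l$. A finite family of admissible gains is *ordered* if every product of integer powers of its members has a limit in $[0,\infty]$.

Any finite family of power laws $\gamma\alpha^\kappa$ with $\gamma>0$ and $\kappa>1$ is ordered. The case $\kappa=1$ is discussed in Remark 3.

For a state governed by a Hurwitz matrix $A_*$, we use the norm $\|z\|=(z^\top Pz)^{1/2}$, where $A_*^\top P+PA_*=-I$. For admissible $\omega$ and nonnegative $\rho,\phi$, the comparison principle gives
$$\dot\rho\le\omega(-c_0\rho+\phi)\quad\Longrightarrow\quad\limsup\rho\le c_0^{-1}\limsup\phi.\tag{2}$$

### 2.2 System model

Let $n\ge2$, let $A$ be the $n\times n$ upper shift, and put $B=\iota_n$ and $C=\iota_1^\top$. The leader and the followers are
$$\dot x_0=Ax_0+f_0(t,x_0),\qquad \dot x_i=Ax_i+Bu_i+f_i(t,x_1,\dots,x_N),$$
with outputs $y_i=Cx_i$ for $0\le i\le N$. The leader's solution is assumed to exist on $[0,t_f)$. With $\tilde x_i=x_i-x_0$ and $w_i=f_i-f_0(t,x_0(t))$,
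$$\dot{\tilde x}_i=A\tilde x_i+Bu_i+w_i.\tag{3}$$

**Assumption 1.** The functions $f_i$ are continuous for $t\in[0,t_f)$ and locally Lipschitz in the states. For an unknown $\theta>0$,
$$|w_{i,k}|\le\theta\sum_{i'=1}^Nh_{ii'}\sum_{j\le k}|\tilde x_{i',j}|.\tag{4}$$
The pattern $h_{ii'}\in\{0,1\}$ is fixed, and $h_{ii}=1$.

The followers are *uncoupled* if $h_{ii'}=0$ for $i\ne i'$. The growth condition of Chen et al. (2026) implies (4) with this pattern.

### 2.3 Communication, event triggering and DoS attacks

Follower $i$ measures $y_i$ and holds a copy $\bar y_i$ of the leader's output. It computes an input $u_i^\circ$ and applies $u_i$.

**Assumption 2.** The errors $\bar y_i-y_0$ and $u_i-u_i^\circ$ are measurable, and $\Delta_i=|\bar y_i-y_0|+|u_i-u_i^\circ|$ is flat.

The channels are *ideal* if every $\Delta_i$ is zero.

Assumption 2 has a simple event-triggered realization when the communication graph has a spanning tree rooted at the leader. Each follower chooses a continuous, positive, flat threshold $\sigma_i$, such as $e^{-\alpha}$. Its parent's value overwrites $\bar y_i$ whenever the link is available and the two differ by at least $\sigma_i$. Here $\bar y_0=y_0$. The held input $u_i$ is reset to $u_i^\circ$ by the same test.

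If there are finitely many attacks and all end before $t_f$, then eventually $\Delta_i\le2\sum_j\sigma_j$. On compact subintervals of $[0,t_f)$, the thresholds are bounded below, and $y_0$ and the signals $u_i^\circ$ of Section 3 are uniformly continuous. Each such interval thus contains finitely many events. No uniform dwell time up to $t_f$ is claimed.

**Definition 2.** A design achieves *prescribed-time consensus tracking* if the tracking errors, compensator states and inputs are flat for all initial states, all systems satisfying Assumption 1 with any $\theta$, and all channels satisfying Assumption 2.

### 2.4 Disturbance responses of the integrator chain

**Lemma 1.** Let a proper linear time-invariant feedback $u=-K(s)y$ internally stabilize $\dot x=Ax+Bu+w$, $y=Cx$. Put $T=K/(s^n+K)$. The transfer function from $w_j$ to $x_k$ is
$$s^{k-j-1}(1-T)\quad(k\le j),\qquad -s^{k-j-1}T\quad(k>j).\tag{5}$$
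None of these functions is identically zero.

**Proof.** If only $w_j$ acts, then $s^ny=u+s^{n-j}w_j$. Moreover, $x_k=s^{k-1}y$ for $k\le j$, and $x_k=s^{k-n-1}u$ for $k>j$. This gives (5). Finally, $T(\infty)=0$, while stability of $s^{-n}(1-T)$ forces $T(0)=1$. $\square$

## 3. Prescribed-time consensus tracking with independent gains

Sections 3.1 and 3.2 concern one follower, so its index is omitted and subscripts denote components.

### 3.1 Observer and controller design

Choose integers $p,q\ge0$, admissible gains $r,\varrho$, and Hurwitz polynomials
$$s^{n+p}+\sum_{j=1}^{n+p}a_js^{j-1},\qquad s^{n+q}+\sum_{j=1-q}^{n}b_js^{n-j}.$$
All these choices may differ between followers.

The observer estimates $\tilde x$ and has $q$ extra states $e_{1-q},\dots,e_0$:
$$\begin{aligned}\dot e_j&=e_{j+1}-b_j\varrho^{j+q}e_{1-q},&&1-q\le j\le0,\\ \dot{\hat x}_j&=\hat x_{j+1}+b_j\varrho^{j+q}e_{1-q},&&1\le j\le n.\end{aligned}\tag{6}$$
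In (6), $e_1$ is implemented as $y-\bar y-\hat x_1$.

The controller has $p$ extra states $\hat x_{n+1},\dots,\hat x_{n+p}$:
$$u^\circ=\hat x_{n+1},\qquad\dot{\hat x}_j=\hat x_{j+1}\ \ (n<j\le n+p),\qquad \hat x_{n+p+1}:=-\sum_{j=1}^{n+p}a_jr^{n+p+1-j}\hat x_j.\tag{7}$$
The modules with $p=q=0$ are called *standard*.

**Remark 1.** The gains that Chen et al. (2026) obtain from parametric Lyapunov equations have the standard form. When their estimate of the leader is exact and their input is updated continuously, their estimate of $\tilde x$ obeys (6)–(7).

Put $e_j=\tilde x_j-\hat x_j$ for $1\le j\le n$, and
$$e=(e_{1-q},\dots,e_n),\qquad X=(\tilde x_1,\dots,\tilde x_n,\hat x_{n+1},\dots,\hat x_{n+p}).$$
Let $J$ have entries $\delta_{kj}$, with rows indexed as $X$ and columns as $e$. Pad $w$ with $q$ leading zeros where needed. With ideal channels,
$$\dot X=A_cX+Fe+Jw,\qquad\dot e=A_oe+w.\tag{8}$$
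Here $A_c=rD_r\bar A_cD_r^{-1}$ and $A_o=\varrho D_\varrho\bar A_oD_\varrho^{-1}$. The Hurwitz matrices $\bar A_c$ and $\bar A_o$ are upper shifts with last row $(-a_j)$ and first column $(-b_j)$, respectively. The only nonzero entries of $F$ and of $F':=F+A_cJ-JA_o$ are
$$F_{n+p,j}=a_jr^{n+p+1-j},\qquad F'_{k,1-q}=b_k\varrho^{k+q},\qquad1\le j,k\le n.$$
Nonideal channels add terms of size $O(\alpha^c\Delta)$ to (8).

Define
$$m=\min\{r,\varrho\},\quad M=\max\{r,\varrho\},\quad\epsilon=\frac mM,\quad d=\begin{cases}p,&r\le\varrho,\\q,&r>\varrho.\end{cases}$$
Thus $d$ counts the extra states of the slower module. The size of the response of $\tilde x_k$ to $w_j$ will be bounded by the moderate function
$$\hat g(k,j)=m^{k-j-1}+\epsilon^{d+1}M^{k-j-1}.\tag{9}$$
For $k,j\in\{1,n\}$ we have $g\le\hat g\le2g$, where
$$\mathbf G=\begin{bmatrix}g(1,1)&g(1,n)\\g(n,1)&g(n,n)\end{bmatrix}:=\begin{bmatrix}m^{-1}&m^{-n}\\ \Pi&m^{-1}\end{bmatrix},\qquad\Pi=m^{n-2}\Big(\frac Mm\Big)^{(n-3-d)_+}.\tag{10}$$

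### 3.2 Decoupling of the two time scales

The gains may cross infinitely often, so we use two overlapping sets of times. In *Case 1*, $r\le2\varrho$, and $(m,M,d)$ is read as $(r,\varrho,p)$. In *Case 2*, $\varrho\le2r$, and it is read as $(\varrho,r,q)$. Then $\epsilon\le2$, and (9) changes only by bounded factors.

**Lemma 2.** Put $\nu=n+p+q+2$. In either case there is eventually a linear change of variables $(X,e)\mapsto(z_s,z_f)$ that turns (8) into
$$\begin{aligned}\dot z_s&=(mA_s+O(\alpha))z_s+O(m\epsilon^\nu)z_f+B_sD_m^{-1}w,\\ \dot z_f&=(MA_f+O(\alpha))z_f+O(m\epsilon^\nu)z_s+\epsilon^{d+1}B_fD_M^{-1}w,\\ \tilde x&=D_mC_sz_s+D_MC_fz_f.\end{aligned}\tag{11}$$
The change of variables and its inverse have norm $O(\alpha^c)$. The matrices $A_s,A_f$ are constant and Hurwitz, and $B_s,B_f,C_s,C_f$ are bounded. One of the two terms $O(m\epsilon^\nu)$ is zero.

If $\epsilon\to0$, the four bounded matrices converge. For their limits, no entry of $C_s(sI-A_s)^{-1}B_s$ is identically zero, and neither is the $(n,1)$ entry of $C_f(sI-A_f)^{-1}B_f$.

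**Proof.** Write $\phi\preceq\mu$ if $\phi^{(l)}=O(\mu\alpha^l)$ for each $l\ge0$ at the times considered. By (1), every monomial $\mu$ in $r^{\pm1},\varrho^{\pm1}$ satisfies $\mu\preceq\mu$. The relation respects products. Also, $\phi\preceq\mu$ implies $\dot\phi\preceq\alpha\mu$, and eventually $\alpha\le m$.

**Step 1 (Case 1).** Define
$$R_0=F,\quad H_l=R_{l-1}A_o^{-1},\quad R_l=A_cH_l-\dot H_l,\quad H=\sum_{l=1}^{2\nu}H_l.$$
For $\xi=X-He$, telescoping gives
$$\dot\xi=A_c\xi+R_{2\nu}e+(J-H)w.$$
We have $A_o^{-1}\iota_j=\iota_{j+1}$ for $j<n$, and $(A_o^{-1})_{jn}\preceq\varrho^{j-n-1}$. Induction yields
$$(H_l)_{kj}\preceq r^{k-j}\epsilon^{(l+j-n)_+},\qquad(R_l)_{kj}\preceq r^{k-j+1}\epsilon^{(l+j-n)_+}.\tag{12}$$
Indeed, the columns $j<n$ of $H_l$ are shifted columns of $R_{l-1}$. The terms of $(H_l)_{kn}$ are bounded by $r^{k-n}\epsilon^{(l-1+j-n)_++n+1-j}$, and this exponent is at least $l$. The bound for $R_l$ follows from $(A_c)_{kj}\preceq r^{k-j+1}$.

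Since $A_c$ shifts rows up by one, row $k$ of $H_l$ vanishes unless $l\ge n+p+1-k$. Hence
$$H_{kj}=O\big(m^{k-j}\epsilon^{(d+1-k+j)_+}\big).\tag{13}$$

Set $z_s=D_r^{-1}\xi$ and $z_f=\epsilon^{p+1}D_\varrho^{-1}e$. Then $A_s=\bar A_c$ and $A_f=\bar A_o$. The matrices $C_s$ and $B_f$ select and embed the coordinates $1,\dots,n$. The matrix $B_s$ consists of columns $1,\dots,n$ of $D_r^{-1}(J-H)D_r$, and $C_f$ consists of rows $1,\dots,n$ of $\epsilon^{-p-1}D_\varrho^{-1}HD_\varrho$. Both are bounded by (13). By (12), the only coupling is
$$\epsilon^{-p-1}D_r^{-1}R_{2\nu}D_\varrho=O(r\epsilon^{2\nu-n-p-1})=O(m\epsilon^\nu).$$

**Step 2 (Case 2).** Define instead
$$R_0=F',\quad H_l=-A_c^{-1}R_{l-1},\quad R_l=-H_lA_o-\dot H_l,\quad H=\sum_{l=1}^{2\nu}H_l.$$
For $\xi=X-(J+H)e$ we obtain $\dot\xi=A_c\xi+R_{2\nu}e-Hw$. Now $\iota_k^\top A_c^{-1}=\iota_{k-1}^\top$ for $k>1$, and $(A_c^{-1})_{1k}\preceq r^{-k}$. The same induction, with rows and columns exchanged, gives
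$$(H_l)_{kj}\preceq\varrho^{k-j}\epsilon^{(l+1-k)_+},\qquad(R_l)_{kj}\preceq\varrho^{k-j+1}\epsilon^{(l+1-k)_+}.\tag{14}$$
Column $j$ of $H_l$ vanishes unless $l\ge j+q$, so (13) holds again.

Set $z_s=D_\varrho^{-1}e$ and $z_f=D_r^{-1}\xi$. Then $A_s=\bar A_o$ and $A_f=\bar A_c$, and $B_s,C_f$ are the coordinate embedding and selection. The matrix $C_s$ consists of rows $1,\dots,n$ of $D_\varrho^{-1}(J+H)D_\varrho$, and $B_f$ consists of columns $1,\dots,n$ of $-\epsilon^{-q-1}D_r^{-1}HD_r$. Both are bounded. The only coupling is $D_r^{-1}R_{2\nu}D_\varrho=O(m\epsilon^{2\nu+1})$.

In both cases the transformation is block triangular with moderate diagonal scalings, which gives the norm bounds.

**Step 3 (limits).** Let $\epsilon\to0$. Terms that contain a time derivative obey the above bounds with an extra factor $\alpha/m\to0$. After scaling, the remaining terms are bounded Laurent polynomials in $\epsilon$, so they converge.

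The right eigenvectors of $\bar A_c$ and the left eigenvectors of $\bar A_o$ consist of powers of a nonzero eigenvalue. Hence $(\iota_k^\top,\bar A_c)$ is observable and $(\bar A_o,\iota_j)$ is controllable for all $k,j$. It therefore suffices to show that the other input or output vector of each transfer function is nonzero.

For the slow part, (13) shows that the $(j,j)$ entries of $B_s$ in Case 1, and of $C_s$ in Case 2, tend to $1$.

For the fast part in Case 1, (12) shows that only $H_{p+1}$ contributes to the limit of row $n$ of $C_f$. Row $n$ of $H_{p+1}$ equals the last row of $FA_o^{-p-1}$. Thus
$$\iota_n^\top C_f\to a_n\iota_n^\top\bar A_o^{-p-1}.$$
In Case 2, only $H_{q+1}\iota_1=-A_c^{-q-1}F'\iota_{1-q}$ contributes to the limit of column $1$ of $B_f$. Thus
$$B_f\iota_1\to b_1\bar A_c^{-q-1}\iota_1.$$
Both limits are nonzero, because a monic Hurwitz polynomial has positive coefficients. $\square$

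The next lemma shows that (9) is an upper bound.

**Lemma 3.** There is a constant $c_1$ with the following property. For any moderate weights $\pi_1,\dots,\pi_n$, there is a function $W(t,X,e)$ such that, eventually,
$$c^{-1}\alpha^{-c}|(X,e)|\le W\le c\alpha^c|(X,e)|$$
and, almost everywhere along solutions,
$$\dot W\le-c_0mW-\sum_k\pi_k|\tilde x_k|+c_1\sum_{k,j}\pi_k\hat g(k,j)|w_j|+c\alpha^c\Delta.\tag{15}$$

**Proof.** Put $S_\omega=\sum_k\pi_k\omega^k$. In each case, take
$$W=\lambda_s\frac{S_m}{m}\|z_s\|+\lambda_f\frac{S_M}{M}\|z_f\|$$
with positive constants $\lambda_s,\lambda_f$. The Hurwitz terms of (11) contribute at most
$$-c_0\big(\lambda_sS_m\|z_s\|+\lambda_fS_M\|z_f\|\big).$$
The terms $O(\alpha)$, including the derivatives of the weights, are eventually absorbed because $\alpha/m\to0$.

Since $S_m\le cS_M$ and $\epsilon^nS_M\le cS_m$, the coupling contributes at most $c\lambda_sS_M\|z_f\|$ in Case 1 and $c\lambda_fS_m\|z_s\|$ in Case 2. It is absorbed by giving the driving subsystem a sufficiently large coefficient, independently of $\pi$.

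By the output equation, $\sum_k\pi_k|\tilde x_k|\le c(S_m\|z_s\|+S_M\|z_f\|)$. The input terms are at most $c\sum_{k,j}\pi_k\hat g(k,j)|w_j|$. Rescaling $W$ gives (15) in each case.

Where both cases apply, both functions are comparable to $(S_m/m)|(D_m^{-1}X,D_m^{-1}e)|$. Join them by a smooth partition of unity in $r/\varrho$. This adds a term $O(\alpha)W$, which is absorbed as before. $\square$

To show that the entries of (10) are attained, suppose that all gains belong to an ordered family. If $r/\varrho$ has a finite positive limit, replace both $m$ and $M$ by $r$. Otherwise, identify $m$ and $M$ with the eventually smaller and larger gain. This changes (10) only by bounded factors and makes its entries monomials in the gains.

Fix a member $\omega_0$ of the family and a number $\lambda>0$. Put
$$\tau=\int_0^t\omega_0,\qquad E=e^{\lambda\tau},\qquad\langle v\rangle=\limsup_{\tau_1\to\infty}\int_{\tau_1}^{\tau_1+1}|v|\,d\tau.$$
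For a member $\omega$ of the family, a *filter of bandwidth $\omega$* is a map $\mathcal K:v\mapsto c_*^\top\zeta$, where
$$\dot\zeta=(\omega A_*-\lambda\omega_0I)\zeta+\omega b_*v,\qquad\zeta(0)=0,\tag{16}$$
and $A_*$ is Hurwitz. Its transfer function is $\mathcal T(s)=c_*^\top(sI-A_*)^{-1}b_*$.

**Lemma 4.** Let $v$ be bounded and continuous.

a) Every filter has bounded output, and $\langle\mathcal Kv\rangle\le c\langle v\rangle$. If $\omega/\omega_0$ is bounded, then $\limsup|\mathcal Kv|\le c\langle v\rangle$. The constant does not depend on $v$.

b) Let $\phi=\beta\int_0^t\omega'$, where $\beta\ge0$ and $\omega'$ belongs to the family. Then
$$\mathcal K\cos\phi=\operatorname{Re}\big(\mathcal T(s)e^{\mathrm i\phi}\big)+o(1),\qquad s=(\lambda\omega_0+\mathrm i\beta\omega')/\omega.$$

c) Let $j,k\in\{1,n\}$, let $\mu$ be moderate, and drive (8) by $w=\mu Ev\,\iota_j$. Then
$$\tilde x_k=g(k,j)\,\mu E\,(\mathcal Kv+o(1)).\tag{17}$$
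Here $\mathcal K$ is a *principal* filter of bandwidth $\omega_{kj}$, possibly plus a filter of bandwidth $o(\omega_{kj})$. We have $\omega_{kj}=M$ if $(k,j)=(n,1)$ and $d\le n-3$, and $\omega_{kj}=m$ otherwise. The principal transfer function is nonzero and does not depend on $\lambda$, $\omega_0$, $\mu$ or $v$.

**Proof.** a) The norm $\rho=\|\zeta\|$ satisfies $\dot\rho\le-(c_0\omega+\lambda\omega_0)\rho+c\omega|v|$, so it is bounded.

If $\omega/\omega_0$ is bounded, then $d\rho/d\tau\le-\lambda\rho+c|v|$, which gives both claims. Otherwise $\omega/\omega_0\to\infty$. Then $\psi=\rho\omega_0/\omega$ tends to zero and eventually satisfies $d\psi/d\tau\le-c_0\rho/2+c|v|$. Integration over unit intervals gives the claim.

b) We have $|\dot s|\le c\alpha|s|$, and $|(sI-A_*)^{-1}|\le c/(1+|s|)$ for $\operatorname{Re}s\ge0$. Hence $(sI-A_*)^{-1}b_*e^{\mathrm i\phi}$ solves the differential equation in (16), with $v=e^{\mathrm i\phi}$, up to a residual $O(\alpha)=o(\omega)$. Apply (2) to the difference.

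c) Suppose first that $\epsilon\to0$. In (11), substitute
$$z_s=\mu Em^{-j-1}\zeta_s,\qquad z_f=\mu E\epsilon^{d+1}M^{-j-1}\zeta_f.$$
The new equations have the form (16), with bandwidths $m$ and $M$, up to coefficient errors $o(m)$ and $o(M)$. This includes the coupling into $\zeta_f$, which is $O(M\epsilon^{\nu-d-j-1})=o(M)$.

Applying (2) along the cascade shows that $\zeta_s$ and $\zeta_f$ are bounded and differ by $o(1)$ from the states of the limit filters. Thus
$$\frac{\tilde x_k}{\mu E}=m^{k-j-1}(\mathcal K_sv+o(1))+\epsilon^{d+1}M^{k-j-1}(\mathcal K_fv+o(1)).$$
The ratio of the second coefficient to the first is $\epsilon^{d+2-k+j}$. For $(k,j)=(n,1)$, take $\mathcal K=\mathcal K_f$ if $d<n-3$, and $\mathcal K=\mathcal K_f+\mathcal K_s$ if $d=n-3$. In all other cases take $\mathcal K=\mathcal K_s$. Lemma 2 shows that the principal transfer function is nonzero.

If $r/\varrho$ has a finite positive limit, substitute $(D_r^{-1}X,D_r^{-1}e)=\mu Er^{-j-1}\zeta$ directly in (8). The same argument gives one filter of bandwidth $r$. Its transfer function is that of (8) with the constant gains $1$ and $\lim\varrho/r$, and is nonzero by Lemma 1. $\square$

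### 3.3 The exact criterion

We now restore the follower indices. Let $Z$ collect all $X_i$ and $e_i$. Define the $2N\times2N$ matrix
$$\Gamma(t)=\big[h_{ii'}\mathbf G_i(t)\big]_{i,i'=1}^N,$$
where $\mathbf G_i$ is given by (10).

**Theorem 1.** *(The exact range of the separation principle)* Let every follower use (6)–(7) with admissible gains.

i) If
$$\operatorname{spr}\Gamma(t)\to0,\tag{18}$$
then prescribed-time consensus tracking is achieved in the sense of Definition 2. With ideal channels, for every $\kappa>0$ and $\theta$ there is a constant $c$ such that
$$|Z(t)|+\sum_i|u_i(t)|\le c\,(t_f-t)^\kappa|Z(0)|.$$

ii) Suppose that the gains are ordered and (18) fails. Then there is an uncertainty satisfying Assumption 1 for which, with ideal channels, the tracking error is unbounded on $[0,t_f)$ for every $Z(0)$ outside a proper subspace. This uncertainty is linear, with smooth bounded coefficients on $[0,t_f)$.

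iii) If the gains are ordered and $\operatorname{spr}\Gamma$ is unbounded, then ii) holds with any prescribed $\theta>0$ and with coefficients that are continuous on $[0,t_f]$.

**Proof.** A *loop* of length $L$ consists of followers $i_l$ and levels $j_l\in\{1,\dots,n\}$, indexed cyclically, with $h_{i_li_{l-1}}=1$. In step $l$, the state $\tilde x_{i_{l-1},j_l}$ enters equation $j_l$ of follower $i_l$ and excites $\tilde x_{i_l,j_{l+1}}$.

The loop is *extreme* if all its levels lie in $\{1,n\}$. Its gain is then
$$\mathcal P=\prod_{l=1}^Lg_{i_l}(j_{l+1},j_l).$$
The trace of $\Gamma^L$ is the sum of these gains over the extreme loops of length $L$. By Newton's identities, (18) holds if and only if every extreme loop has $\mathcal P\to0$. Likewise, if $\operatorname{spr}\Gamma$ is unbounded, some extreme loop has unbounded gain.

The rest of the argument has two parts.

**Part 1 (sufficiency).** Linear growth excludes escape before $t_f$, so it suffices to work near $t_f$.

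For any loop, $\prod_l\hat g_{i_l}(j_{l+1},j_l)$ is a positive combination of exponentials in each $j_l$, and hence convex in each $j_l$. It is therefore at most $2^L$ times the largest gain of an extreme loop through the same followers. Consequently it tends to zero.

For $\mathbf a=(i,k)$ and $\mathbf b=(i',j)$, put $\hat\Gamma_{\mathbf{ab}}=h_{ii'}\hat g_i(k,j)$. Let $\Theta=c_1n^2N\theta$, where $c_1$ is the largest of the constants from Lemma 3. Eventually every simple cycle of the matrix $\Theta\hat\Gamma$ has product at most $1$. Define
$$\pi_{\mathbf b}=\max\Big\{\prod_{l=1}^L\Theta\hat\Gamma_{\mathbf a_l\mathbf a_{l-1}}:\ L\ge0,\ \mathbf a_0=\mathbf b\Big\}.$$
The maximum is attained on a path with no repeated index, so $\pi_{\mathbf b}$ is moderate. By construction, $\Theta\pi_{\mathbf a}\hat\Gamma_{\mathbf{ab}}\le\pi_{\mathbf b}$.

Once $m_i\ge1$, the function $\hat g_i(k,j)$ is nonincreasing in $j$. Thus (4) gives
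$$c_1\sum_{i,k,j}\pi_{(i,k)}\hat g_i(k,j)|w_{i,j}|\le c_1n\theta\sum_{\mathbf a,\mathbf b}\pi_{\mathbf a}\hat\Gamma_{\mathbf{ab}}|\tilde x_{\mathbf b}|\le\sum_{\mathbf b}\pi_{\mathbf b}|\tilde x_{\mathbf b}|.\tag{19}$$
Summing (15) over the followers, we find that $V=\sum_iW_i$ satisfies
$$\dot V\le-c_0\big(\min_im_i\big)V+c\alpha^c\sum_i\Delta_i.$$
Since $m_i/\alpha\to\infty$ and $\Delta_i$ is flat, the derivative of $\alpha^\kappa V$ is eventually bounded above, for every $\kappa$. Hence $V$ is flat, and so are $Z$ and the inputs.

With ideal channels, $\alpha^\kappa V$ is eventually nonincreasing. Grönwall's inequality on the remaining compact interval gives the stated estimate.

**Part 2 (necessity).** Use the monomial entries introduced before Lemma 4. Every extreme loop gain then has a limit. For ii), choose a shortest extreme loop whose limit is nonzero. For iii), choose a shortest one whose limit is infinite.

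Put $g_l=g_{i_l}(j_{l+1},j_l)$ and $\vartheta=\mathcal P^{-1/L}$. Then $\vartheta$ is bounded, and it tends to zero in case iii).

We construct a growing trajectory first, and then an uncertainty that produces it.

**Step 1 (test signals).** Let $\mathcal K_l$ be the operator that Lemma 4c) assigns to step $l$, with principal bandwidth $\omega_l$ and principal transfer function $\mathcal T_l$. Rotate the indices so that $\omega_L/\omega_l$ has a finite limit for all $l$, and take $\omega_0=\omega_L$.

Choose $\lambda>0$ with $\mathcal T_L(\lambda)\ne0$, and put $v_L^*=1$. For $l<L$, choose $\beta_l>0$ such that
$$\mathcal T_l\big(\lambda\lim(\omega_0/\omega_l)+\mathrm i\beta_l\big)\ne0,$$
and put $v_l^*=\cos\phi_l$, where $\phi_l=\beta_l\int_0^t\omega_l$.

In Lemma 4b), any nonprincipal filter has $|s|\to\infty$ and contributes $o(1)$. Hence there are constants $P_l>0$ and $\psi_l$ with
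$$\mathcal K_lv_l^*=P_l\cos(\phi_l+\psi_l)+o(1)\quad(l<L),\qquad\mathcal K_Lv_L^*\to\mathcal T_L(\lambda).\tag{20}$$

**Step 2 (zero crossings).** A memoryless uncertainty must vanish when the state that feeds it vanishes. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$, and equal to $1$ outside $[-2,2]$. For $\delta>0$, define
$$v_1=v_1^*,\qquad v_{l+1}=v_{l+1}^*\,\chi(\mathcal K_lv_l/\delta)\quad(1\le l<L).$$

We claim that $\eta_l:=\langle v_l-v_l^*\rangle$ tends to zero as $\delta\to0$. Clearly $\eta_1=0$. Let $\sigma\ge2\delta$. Wherever $v_{l+1}\ne v_{l+1}^*$, we have
$$|\mathcal K_lv_l^*|\le2\sigma\qquad\text{or}\qquad|\mathcal K_l(v_l-v_l^*)|\ge\sigma.$$
The speed $d\phi_l/d\tau$ is bounded away from zero, and its logarithmic derivative with respect to $\tau$ is $O(\alpha/\omega_0)\to0$. By (20), the first set therefore has measure at most $c\sigma$ in late unit $\tau$-intervals. Lemma 4a) and Markov's inequality bound the upper limit of the measure of the second set by $c\eta_l/\sigma$. Hence
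$$\eta_{l+1}\le c\sigma+c\eta_l/\sigma.$$
Letting $\delta\to0$ and then $\sigma\to0$ proves the claim by induction.

The second assertion of Lemma 4a) applies to $\mathcal K_L$. For small $\delta$ it gives
$$\liminf|\mathcal K_Lv_L|\ge|\mathcal T_L(\lambda)|-c\eta_L>\delta.$$
Fix such a $\delta$. Eventually, for every cyclic index $l$,
$$|\mathcal K_lv_l|\ge\delta\quad\text{on the support of }v_{l+1}.\tag{21}$$

**Step 3 (amplitudes).** Put $\mu_1=1$ and $\mu_{l+1}=\vartheta g_l\mu_l$, so that $\mu_{L+1}=\mu_1$. For every $l$, add the external signal $\mu_lEv_l$ to equation $j_l$ of follower $i_l$, with no other disturbance. Write $x^{(l)}=\tilde x_{i_l,j_{l+1}}$ for the resulting solution from rest. We claim that
$$x^{(l)}=g_l\mu_lE\,(\mathcal K_lv_l+o(1)).\tag{22}$$

By (17), only another step $l'\ne l$ with $i_{l'}=i_l$ needs attention. Consider the loop made of steps $l+1,\dots,l'-1$, followed by a step through $i_l$ from level $j_{l'}$ to level $j_{l+1}$. Let $L'$ be its length and $\mathcal P'$ its gain, so that $1\le L'<L$. Relative to $g_l\mu_lE$, the contribution of step $l'$ is of order at most
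$$\frac{g_{i_l}(j_{l+1},j_{l'})\,\mu_{l'}}{g_l\mu_l}=\vartheta^{L'}\mathcal P'.$$
In case ii), minimality gives $\mathcal P'\to0$. In case iii), $\mathcal P'$ is bounded and $\vartheta\to0$. This proves (22).

**Step 4 (the uncertainty).** Near $t_f$, define
$$\theta_{l+1}(t)=\mu_{l+1}Ev_{l+1}/x^{(l)}$$
on the support of $v_{l+1}$, and $\theta_{l+1}=0$ elsewhere. By (21) and (22), these functions are smooth and satisfy $|\theta_l|\le2\vartheta/\delta$ on some interval $[t_1,t_f)$. Multiply them by a smooth cutoff that vanishes on $[0,t_1]$ and equals $1$ near $t_f$.

Take $f_0=0$, $x_0=0$, and
$$w_{i,j}=\sum_{l:\,(i_l,j_l)=(i,j)}\theta_l(t)\,\tilde x_{i_{l-1},j}.$$
This uncertainty satisfies Assumption 1. The trajectory of Step 3 solves the resulting linear closed loop near $t_f$, and it extends backward to $t=0$. Along it, eventually,
$$|x^{(L)}|\ge\tfrac12\delta g_L\mu_LE\to\infty,$$
because $g_L\mu_L$ is moderate and $E$ outgrows every power of $\alpha$. The initial states that give bounded tracking errors thus form a proper subspace.

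In case iii), $\theta_l\to0$, and taking $t_1$ close to $t_f$ makes the growth rate as small as required. $\square$

**Corollary 1.** *(Critical orders)*

i) For $n=2$, all admissible gains achieve prescribed-time consensus tracking, for every coupling pattern.

ii) For uncoupled followers, (18) is equivalent to
$$(M_i/m_i)^{n-3-d_i}=o(m_i^2)\quad\text{for every }i.\tag{23}$$
Tracking is achieved for *all* admissible gains if and only if $p_i,q_i\ge n-3$ for every $i$. For standard modules, this means $n\le3$.

iii) Let $n\ge4$, and let uncoupled followers use standard modules with $r_i=\gamma_{ci}\alpha^{\kappa_{ci}}$ and $\varrho_i=\gamma_{oi}\alpha^{\kappa_{oi}}$, where all exponents exceed $1$. Tracking is achieved if and only if
$$\frac{n-3}{n-1}<\frac{\kappa_{oi}}{\kappa_{ci}}<\frac{n-1}{n-3}\quad\text{for every }i.\tag{24}$$

iv) If every $h_{ii'}$ equals $1$, then (18) is equivalent to $\Pi_i=o(m_{i'}^n)$ for all $i,i'$.

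**Proof.** An extreme loop has equally many steps $1\to n$ and $n\to1$. Pairing them writes its gain as a product of factors $\Pi_i/m_{i'}^n$ and $1/m_i$. For $n=2$ we have $\Pi_i=1$, which proves i). Under complete coupling, each $\Pi_i/m_{i'}^n$ is itself a loop gain, which proves iv).

For uncoupled followers,
$$\operatorname{spr}\Gamma=\max_i\Big(m_i^{-1}+\sqrt{\Pi_i/m_i^n}\Big),$$
and (23) follows. It always holds if $p_i,q_i\ge n-3$. Otherwise it is violated by power laws in which the module with too few states is sufficiently slower than its partner. Substituting power laws and $d_i=0$ gives (24). $\square$

**Remark 2.** Lemma 1 suggests why the critical order is three. Between the two bandwidths, $T(s)$ behaves like $(m/s)^{d+1}$. The response $s^{n-2}T$ from $w_1$ to $\tilde x_n$ therefore keeps rising up to frequency $M$ when $d<n-3$. An oscillating coefficient in the first equation excites this response. A second one, in the last equation, converts it back into a slow force.

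**Remark 3.** Gains $\gamma\alpha$ lie on the boundary of (1). Part 1 uses $m_i/\alpha\to\infty$ only to dominate multiples of $\alpha$. For a fixed decay exponent $\kappa$, those multiples depend on the dimensions, the polynomials and the constants $\bar c_l$, but not on $\theta$. The estimate in Theorem 1i) thus holds for that $\kappa$ whenever (18) holds and all gains exceed $\gamma_*\alpha$, with $\gamma_*$ large.

For gains $\gamma_{ci}\alpha$ and $\gamma_{oi}\alpha$, we have $\bar c_l=l!$, and every loop gain is $O(\alpha^{-L})$. This recovers independent parameter ranges of the kind given by Ye and Song (2025) and Chen et al. (2026), without explicit constants. A common time scale never meets the obstruction found here.

## 4. From time-varying to constant gains: the least order

The number $n-3$ could be a feature of the particular modules (6)–(7). We now show that it is forced for general linear time-invariant state feedbacks and output injections.

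Consider one follower on $[0,\infty)$ with ideal channels, and write $x$ for $\tilde x$. An uncertainty has *growth rate $\theta$* if $|w_k|\le\theta\sum_{j\le k}|x_j|$ for all $k$. Put $\Phi=(sI-A)^{-1}$. A *module with $d$ extra states* is one of the following:

- a state feedback $u=-\mathcal F(s)x$ that internally stabilizes the chain, with loop transfer function $\mathcal L=\mathcal F\Phi B$;
- an observer $\dot{\hat x}=A\hat x+Bu+\mathcal H(s)(y-C\hat x)$ with exponentially stable nominal error dynamics, with $\mathcal L=C\Phi\mathcal H$.

Here $\mathcal F$ or $\mathcal H$ is any linear time-invariant system with $d$ states, and direct feedthrough is allowed.

**Theorem 2.** *(The least order for separation)*

i) There is a constant $c_2$, depending only on $n,p,q$ and the two polynomials, with the following property. With constant gains $r,\varrho\ge1$, the design (6)–(7) is globally exponentially stabilizing for every growth rate $\theta$ such that
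$$c_2\theta\le m\,(m/M)^{(n-3-d)_+/2}.$$
If $p,q\ge n-3$, it suffices that each gain be at least $\max\{1,c_2\theta\}$.

ii) Fix any module with $d<n-3$ extra states. Let $K_l$ be proper linear time-invariant output feedbacks, of any orders, that internally stabilize the chain. Suppose that, as $l\to\infty$,
$$T_l:=\frac{K_l}{s^n+K_l}\to T_\infty:=\frac{\mathcal L}{1+\mathcal L}\quad\text{pointwise for }\operatorname{Re}s>0.\tag{25}$$
Then, for every $\theta>0$ and all large $l$, some uncertainty of growth rate $\theta$ gives the loop with $K_l$ an exponentially growing solution. This uncertainty is continuous, periodic in time and globally Lipschitz in $x$.

iii) Condition (25) holds when the fixed module is combined with the complementary module (6) or (7) and the constant gain of the latter tends to infinity.

**Proof.** **Part 1 (assertion i).** With constant gains, all derivative terms in Lemmas 2 and 3 vanish. The constant $c_1$ is then independent of the gains, and $W$ is a fixed norm.

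Take $\pi_k=\mu^{-k}$ with $\mu^{2(n-1)}=\Pi m^n$. Convexity in $k-j$ gives
$$\frac{\pi_k\hat g(k,j)}{\pi_j}\le2\max\Big\{\frac{\Pi}{\mu^{n-1}},\frac{\mu^{n-1}}{m^n}\Big\}=2\sqrt{\Pi/m^n}.$$
Thus (19) holds if $c_2=2c_1n^2$, and $\dot W\le-c_0mW$.

**Part 2 (assertion ii).** Write $\mathcal L=\mathsf b(s)/(s^n\mathsf a(s))$, where $\mathsf a$ is the characteristic polynomial of the $d$ extra states. The polynomial $s^n\mathsf a+\mathsf b$ has degree $n+d$ and is Hurwitz. Its coefficient of $s^{n-1}$ is therefore nonzero, so $\deg\mathsf b\ge n-1$.

Hence $T_\infty$ is stable and strictly proper, with relative degree at most $d+1<n-2$. In particular, $|s^{n-2}T_\infty(s)|\to\infty$ as $|s|\to\infty$.

Choose $\lambda>0$ with $T_\infty(\lambda)\ne1$, and a real $\gamma$ with $\gamma\lambda^{-n}(1-T_\infty(\lambda))=4/\theta$. For $\omega>0$, write $-s^{n-2}T_\infty(s)=Pe^{\mathrm i\psi}$ at $s=\lambda+\mathrm i\omega$, with $P\ge0$. Consider
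$$w_1=e^{\lambda t}\cos\omega t,\qquad w_n=\gamma e^{\lambda t}\cos^2(\omega t+\psi),$$
with all other components zero. As $\omega\to\infty$, the forced responses computed from (5) with $T_\infty$ satisfy, uniformly in $t$,
$$e^{-\lambda t}x_1=2/\theta+o(1),\qquad e^{-\lambda t}x_n=P\cos(\omega t+\psi)+O(1),\qquad P\to\infty.$$

For large $\omega$ we thus have $\theta x_1\ge\frac32e^{\lambda t}$. Wherever $|w_n|>e^{\lambda t}$, the cosine has modulus above $|\gamma|^{-1/2}$, so $\theta|x_n|\ge|w_n|$ once $P$ is large. Fix such an $\omega$. Then
$$|w_1|\le\theta|x_1|,\qquad|w_n|\le\theta(|x_1|+|x_n|),\tag{26}$$
both with a margin of $\frac12e^{\lambda t}$.

These responses involve $T_\infty$ only at $\lambda$, $\lambda+\mathrm i\omega$ and $\lambda+2\mathrm i\omega$. By (25), for large $l$ the forced solution $x^*$ of the loop with $K_l$ also satisfies (26) and $\theta x_1^*\ge e^{\lambda t}$. Define the first and last components of the uncertainty as
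$$\frac{w_1(t)}{x_1^*(t)}\,x_1\qquad\text{and}\qquad\frac{w_n(t)}{|x_1^*(t)|+|x_n^*(t)|}\,\big(|x_1|+|x_n|\big),$$
and let the others be zero. Both coefficients are continuous, periodic and bounded by $\theta$. The growing trajectory $x^*$ solves the resulting closed loop.

**Part 3 (assertion iii).** The feedback $u=-\mathcal F\hat x$ stabilizes the nominal chain by linear separation. Eliminating $\hat x$ gives
$$T=\frac{\mathcal F\Phi\mathcal H}{s^n(1+\mathcal F\Phi B)(1+C\Phi\mathcal H)}.$$
For the observer (6), entry $k$ of $\mathcal H/(s^n(1+C\Phi\mathcal H))$ is
$$\frac{b_k\varrho^{k+q}}{s^{n+q}+\sum_jb_j\varrho^{j+q}s^{n-j}},$$
so this vector tends to $B$ as $\varrho\to\infty$. For the controller (7), entry $k$ of $\mathcal F/(s^n(1+\mathcal F\Phi B))$ is
$$\frac{a_kr^{n+p+1-k}}{s^{n+p}+\sum_ja_jr^{n+p+1-j}s^{j-1}},$$
so this row tends to $C$ as $r\to\infty$. Either limit gives (25). $\square$

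## 5. Examples

### 5.1 Uncoupled followers

Table 1 evaluates Corollary 1 for power laws with exponents above $1$.

**Table 1.** Exact ranges under different system orders.

| Order $n$ | Range of $\kappa_o/\kappa_c$ for standard modules | Extra states per module for independence |
|---|---|---|
| 2 or 3 | $(0,\infty)$ | 0 |
| 4 | $(1/3,\,3)$ | 1 |
| 5 | $(1/2,\,2)$ | 2 |
| 6 | $(3/5,\,5/3)$ | 3 |

Take $n=4$, standard modules and $r=\alpha^2$. The observer gain $\varrho=\alpha^5$ achieves tracking for every growth rate. The gain $\varrho=\alpha^6$ permits finite escape for some growth rate, and $\varrho=\alpha^7$ permits it for every positive growth rate.

Now give the controller one state, using the polynomial $(s+1)^5$:
$$\dot u^\circ=-r^5\hat x_1-5r^4\hat x_2-10r^3\hat x_3-10r^2\hat x_4-5ru^\circ.$$
The same standard observer then works with every admissible $\varrho\ge r$. If the observer also has one extra state, every admissible pair of gains works.

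### 5.2 A physically coupled ring

Let $N\ge2$ third-order followers with power-law gains be coupled along a directed ring. Suppose that $m_1=\alpha^{\kappa_1}$ and $m_i=\alpha^\kappa$ for $i>1$, where $\kappa_1>\kappa>1$.

A diagonal similarity turns every entry of $\mathbf G_i$, $i>1$, into $\alpha^{-\kappa}$. In follower 1, the step $1\to3$ then has gain $\alpha^{\kappa_1-2\kappa}$, the step $3\to1$ has gain $\alpha^{2\kappa-3\kappa_1}$, and the other steps have gain $\alpha^{-\kappa_1}$.

Between two steps $1\to3$ in follower 1, a loop must either step down in that follower or travel around the ring. The first option gives a factor that tends to zero. The second gives at most $\alpha^{\kappa_1-(N+1)\kappa}$, and this value is attained. By Theorem 1, tracking is achieved if and only if
$$\kappa_1<(N+1)\kappa.$$

## 6. Conclusion

For linear high-gain modules with ordered admissible gains, prescribed-time consensus tracking under triangular uncertainty of unknown growth rate is equivalent to the spectral-radius condition (18). For uncoupled followers, the standard modules separate completely up to order three and no further. Adding $n-3$ states to each module restores separation, and this number is minimal in the linear time-invariant setting of Section 4.

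The destabilizing uncertainties oscillate in time, so the exact range for autonomous Lipschitz nonlinearities remains open. Persistent measurement noise and attacks that continue up to the deadline are not covered.
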